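\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A classification of inversion-free proximal Newton methods:\\
Log-determinants, their Schur complements,\\ and no other logarithmic barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Newton method of Tran-Dinh, Kyrillidis and Cevher learns a Gaussian graph without inverting any matrix, because the inverse Hessian of $-\log\det$ is a polynomial. We determine which other problems allow this. Consider all self-concordant functions $-\sum_j\alpha_j\log P_j$, where the $P_j$ are polynomials of any degree in any number of variables. We prove that the inverse Hessian is a polynomial exactly for the log-determinants of Euclidean Jordan algebras and their Schur-complement extensions, such as $-\log\det(W-ZZ^T)$. For barriers without redundant factors, the same list tells when \emph{any} iteration that adds, multiplies, and divides only by the $P_j$ can converge superlinearly. On conic domains we obtain the classification for all self-concordant functions. As an application, we find every affine model of precision matrices for which graph learning is inversion-free.
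\end{abstract}

\section{Introduction}
A Gaussian graphical model on $p$ nodes is commonly estimated from an empirical covariance matrix $\widehat\Sigma$ by solving
\begin{equation}\label{eq:gl}
\min_{\Theta\succ0}\Big\{-\log\det\Theta+\tr(\widehat\Sigma\Theta)+\rho\|\mathrm{vec}(\Theta)\|_1\Big\}.
\end{equation}
This is an instance of composite minimization,
\begin{equation}\label{eq:comp}
\min_{x\in\R^n}\big\{f(x)+\ip cx+g(x)\big\},
\end{equation}
where $f$ is self-concordant, $c$ carries the data and $g$ is a convex regularizer.

Newton-type solvers for \eqref{eq:gl} such as QUIC \cite{Hsieh} factor the current iterate at every step. Tran-Dinh, Kyrillidis and Cevher \cite{TKC} removed these factorizations by two devices. The first is an analytic step size, which works for every self-concordant $f$. The second is a dual form of the subproblem, which sees $f$ only through $\nabla^2f^{-1}$ and $\nabla^2f^{-1}\nabla f$. For $-\log\det$ these are $H\mapsto\Theta H\Theta$ and $-\Theta$, so matrix products suffice. When $\rho=0$ the full step is Schulz's iteration for the matrix inverse \cite{Schulz}.

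How far does the second device reach? Wherever it applies, the Newton system disappears, and with it the main cost of a second-order method. One would like to use it for structured graphs, for Poisson likelihoods, or for the barrier of a general semidefinite program.

The closest earlier results assume homogeneity from the start. Casalis \cite{Casalis} showed that an exponential family with a homogeneous quadratic variance function is a Wishart family on a symmetric cone. Up to Legendre duality, this settles the case of an inverse Hessian that is homogeneous of degree two. The same log-determinants are the self-scaled barriers of Nesterov and Todd \cite{NT,HG}. Hildebrand \cite{Hildebrand} characterized them as the convex, logarithmically homogeneous functions with parallel third derivative. These results do not address general domains or polynomials of higher degree.

\medskip\noindent\textbf{Contributions:}
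We answer the question for all logarithmic barriers, with no assumption on degree, dimension or domain. The inversion-free ones are exactly
\[
f(w,z)=-\sum_i\beta_i\log{\det}_i\big(w-Q(z)\big),
\]
where the $\det_i$ are the determinants of the simple factors of a Euclidean Jordan algebra, and $Q$ is the quadratic map of a representation of that algebra (Theorem~\ref{th:main}). In particular, a polynomial inverse Hessian has degree at most four.

The obstruction is not special to Newton's method. We consider every iteration that adds, multiplies, and divides only by the slacks of the barrier. If no slack is redundant, such an iteration can converge superlinearly only for the barriers above. On a bounded domain none can, even when redundant constraints are added (Theorem~\ref{th:shape}). These statements are in the spirit of McMullen's impossibility theorem for root finding \cite{McMullen}, although the model and the proof differ. The main step is a Liouville argument on the complexified central path, which shows that the path must be straight.

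When the domain is a cone, we drop the logarithmic form altogether (Theorem~\ref{th:cone}). For graph learning, we describe all inversion-free affine models and give one algorithm that covers them (Theorem~\ref{th:affine}).

\medskip\noindent\textbf{Paper outline:}
Section~\ref{sec:pre} states the problem and introduces the barriers on the list. Section~\ref{sec:class} proves that the list is complete. Section~\ref{sec:app} treats graph selection. The remaining proofs are in the supplementary material.

\section{Preliminaries}\label{sec:pre}
\noindent\textbf{Basic definitions:}
Let $\Omega\subseteq\R^n$ be open and convex. A $C^3$ function $f$ on $\Omega$ is \emph{self-concordant} if $\nabla^2f\succ0$, if $f\to+\infty$ at every boundary point, and if
\begin{equation}\label{eq:sc}
|D^3f(x)[h,h,h]|\le2\big(D^2f(x)[h,h]\big)^{3/2}
\end{equation}
for all $x\in\Omega$ and $h\in\R^n$. We write $\|h\|_x^2=D^2f(x)[h,h]$, and $\|\cdot\|_x^*$ for the dual norm. A function $\phi$ on a cone is \emph{logarithmically homogeneous} if $\phi(\tau w)=\phi(w)-\nu\log\tau$ for some $\nu$ and all $\tau>0$. Throughout,
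\[
V:=(\nabla^2f)^{-1},\qquad a:=V\nabla f .
\]
We use four facts from \cite[Chapter 2]{NN}.
\begin{itemize}
\item[(F1)] If $\|h\|_x<1$, then $x+h\in\Omega$.
\item[(F2)] The conjugate $f^*$ is self-concordant on the open convex set $\Omega^*=\nabla f(\Omega)$. At $y=\nabla f(x)$ we have $\nabla f^*(y)=x$ and $\nabla^2f^*(y)=V(x)$.
\item[(F3)] If a convex $C^3$ function satisfies \eqref{eq:sc} on an open convex set, then the kernel of its Hessian is the same at all points.
\item[(F4)] If $\phi$ is self-concordant and logarithmically homogeneous on a cone $K$, then $\|h\|_w\le-\ip{\nabla\phi(w)}h$ for $h\in\overline K$.
\end{itemize}
We also use the following elementary observation.
\begin{itemize}
\item[(F5)] Two real-analytic functions with open convex domains, each tending to $+\infty$ at its boundary, have the same domain and are equal if they agree on a nonempty open set.
\end{itemize}
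Indeed, they agree on the intersection of the domains, which is convex. A segment starting there cannot leave one domain while staying in the other.

\medskip\noindent\textbf{Problem statement:}
In the dual approach of \cite{TKC}, the proximal Newton direction for \eqref{eq:comp} at $x$ is $d=-a-V(c+u)$, where $u$ solves
\begin{equation}\label{eq:dual}
\min_u\Big\{\tfrac12\ip u{Vu}+\ip u{a+Vc-x}+g^*(u)\Big\}.
\end{equation}

\begin{definition}
A self-concordant function is \emph{inversion-free} if the entries of $V$ and $a$ are polynomials in $x$.
\end{definition}

This property is unaffected by affine changes of variables and by adding an affine function.

\begin{definition}
A \emph{logarithmic barrier} is a self-concordant function of the form
\begin{equation}\label{eq:log}
f=-\sum_{j=1}^r\alpha_j\log P_j ,
\end{equation}
where the \emph{weights} $\alpha_j$ are nonzero reals and the \emph{slacks} $P_j$ are real polynomials, positive on $\Omega$. After factoring, we take the $P_j$ irreducible and pairwise non-proportional. The barrier is \emph{irredundant} if all weights are positive and each $P_j$ vanishes on a nonempty relatively open subset of $\partial\Omega$.
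\end{definition}

The standard barriers of linear, quadratically constrained, second-order cone, semidefinite and hyperbolic programming have the form \eqref{eq:log}. Up to linear terms, so do the negative log-likelihoods of Poisson models with linear intensities and of Gaussian models with affine precision matrices.

To speak about methods other than Newton's, let $\mathcal R:=\R[x,1/P_1,\dots,1/P_r]$. This ring contains all partial derivatives of $f$ of positive order.

\begin{definition}
An \emph{explicit iteration} for \eqref{eq:log} is a map $x_+=\Phi(x,c)$ whose entries are polynomials in $c$ with coefficients in $\mathcal R$. It is \emph{superlinear} if, for all $c$ in some nonempty open set, $f+\ip c\cdot$ has a minimizer $x_c$ and $\Phi(x,c)-x_c=o(\|x-x_c\|)$ as $x\to x_c$.
\end{definition}

One step of an explicit iteration may use any fixed number of gradients, Hessian-vector products and higher derivatives. We only ask it to handle $g=0$.

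\medskip\noindent\textbf{Jordan barriers:}
A \emph{Euclidean Jordan algebra} is a Euclidean space with a commutative bilinear product $\circ$ and a unit $e$, such that every operator $L_w=w\circ{}\cdot{}$ is self-adjoint and commutes with $L_{w^2}$. Symmetric matrices with $A\circ B=(AB+BA)/2$ are the basic example.

We recall the following from \cite[Chapters II--III]{FK}. The algebra is an orthogonal sum of simple ideals. On the $i$-th ideal the inner product is $\beta_i\tr_i(u\circ v)$ for some $\beta_i>0$. On the interior $K$ of the self-dual cone of squares, the function
\begin{equation}\label{eq:phi}
\phi(w)=-\sum_i\beta_i\log{\det}_i(w)
\end{equation}
satisfies
\[
\nabla\phi(w)=-w^{-1},\qquad \nabla^2\phi(w)^{-1}=U(w):=2L_w^2-L_{w^2},\qquad U(w)w^{-1}=w .
\]
It is self-concordant if and only if all $\beta_i\ge1$. For necessity, restrict it to the line through $e$ in the direction of a primitive idempotent.

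A \emph{representation} is a linear map $\Lambda$ into the symmetric $m\times m$ matrices with $\Lambda(e)=I$ and $\Lambda(u^2)=\Lambda(u)^2$. It satisfies $\Lambda(w^{-1})=\Lambda(w)^{-1}$. It defines a quadratic map $Q$ from $\R^m$ to the algebra by
\begin{equation}\label{eq:Q}
\ip u{Q(z)}=\tfrac12z^T\Lambda(u)z .
\end{equation}

\begin{definition}
A \emph{Jordan barrier} is a function $f(w,z)=\phi(w-Q(z))$ on $\{w-Q(z)\in K\}$, where $\phi$ is given by \eqref{eq:phi} with all $\beta_i\ge1$, and $Q$ comes from a representation. The case $m=0$ is allowed.
\end{definition}

The domains are classical. They are real Siegel domains in the sense of Vinberg \cite{Vinberg}, and real analogues of the quasi-symmetric domains of Satake \cite{Satake}.

\begin{lemma}\label{le:suff}
A Jordan barrier is self-concordant and inversion-free, and $\deg V\le4$.
\end{lemma}

\begin{lemma}\label{le:casalis}
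Let $\phi$ be smooth near a point $e$, with $\nabla^2\phi\succ0$. Suppose that the entries of $\nabla^2\phi^{-1}$ are homogeneous quadratic polynomials. Then the space has a Euclidean Jordan algebra structure, with unit $e$ and inner product $\nabla^2\phi(e)$, for which $\phi$ equals \eqref{eq:phi} plus an affine function near $e$.
\end{lemma}

Lemma~\ref{le:casalis} is essentially the theorem of Casalis \cite{Casalis}. Both lemmas are proved in the supplementary material.

\section{Classification of inversion-free barriers}\label{sec:class}
In Sections~\ref{sec:straight} and~\ref{sec:shape}, $f$ is a logarithmic barrier satisfying one of two hypotheses:
\begin{itemize}
\item[(A)] The entries of $V$ are polynomials.
\item[(B)] All weights are positive, and $f$ has a superlinear explicit iteration.
\end{itemize}

\subsection{Central paths are straight}\label{sec:straight}
We first put both hypotheses in algebraic form.

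\begin{lemma}\label{le:alg}
Under (A), each $V\nabla\log P_j$ is a polynomial map, and hence so is $a$. Under (B), the entries of $V$ and $a$ belong to $\mathcal R$.
\end{lemma}

\begin{proof}
Assume (A). Multiply $V\nabla^2f=I$ by $P_j^2$ and reduce modulo the prime $P_j$. This gives $\alpha_j(V\nabla P_j)\nabla P_j^T\equiv0$. Some partial derivative of $P_j$ is not divisible by $P_j$, so $P_j$ divides $V\nabla P_j$.

Assume (B). Superlinearity gives $\Phi(x_c,c)=x_c$ and $\partial_x\Phi(x_c,c)=0$. Since $\nabla f(x_c)=-c$, we have $\partial x_c/\partial c=-V(x_c)$. Differentiating the fixed-point equation in $c$ yields
\[
V(x)=-\partial_c\Phi\big(x,-\nabla f(x)\big)
\]
on an open set, hence identically. The right-hand side has entries in $\mathcal R$.
\end{proof}

Following Bayer and Lagarias \cite{BL}, we use $y=\nabla f(x)$ as coordinates. Central paths then become the rays through $y=0$. Let $E=\sum_iy_i\,\partial/\partial y_i$ be the Euler operator. Because $\partial x/\partial y=V$ is symmetric, $a=Vy$ has two descriptions:
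\begin{equation}\label{eq:two}
a_i=Ex_i,\qquad
a_i=\frac{\partial f}{\partial y_i}=-\sum_j\frac{\alpha_j}{P_j}\frac{\partial P_j}{\partial y_i}.
\end{equation}
The second description shows that $a$ has at most simple poles. By the first, $x$ then has no poles along a generic complex ray, except at its two ends. The hypothesis transfers this back to $a$. The next proof makes the argument precise.

\begin{theorem}\label{th:straight}
Under (A) or (B), we have $Ea=-a$.
\end{theorem}

\begin{proof}
The rational functions $y_1,\dots,y_n$ have a nonsingular Jacobian, so they are algebraically independent. Thus $\C(x)$ is a finite extension of $\C(y)$, and each derivation $\partial/\partial y_i$ extends to it uniquely. The identities \eqref{eq:two} hold in $\C(x)$.

Put $t=y_1$ and $\theta_i=y_i/y_1$ for $i\ge2$, so that $\C(y)=\C(\theta)(t)$. With $\delta_i:=t\,\partial/\partial y_i$ we have
\[
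E=t\partial_t,\qquad \delta_1=t\partial_t-\sum_{i\ge2}\theta_i\partial_{\theta_i},\qquad \delta_i=\partial_{\theta_i}\quad(i\ge2),
\]
and
\begin{equation}\label{eq:ta}
ta_i=-\sum_j\alpha_j\,\delta_iP_j/P_j .
\end{equation}

Let $\mathbb F$ be the algebraic closure of $\C(\theta)$, and fix $t_0\in\mathbb F\cup\{\infty\}$. Set $\sigma=t-t_0$, or $\sigma=1/t$ if $t_0=\infty$. The field of formal Puiseux series in $\sigma$ over $\mathbb F$ is algebraically closed and contains $\C(y)$. Fix any embedding of $\C(x)$ into it over $\C(y)$, and let $\ord$ denote the lowest exponent of $\sigma$.

The derivations $\partial_t$ and $\partial_{\theta_i}$ act termwise on Puiseux series. Here $\partial_{\theta_i}\sigma=-\partial_{\theta_i}t_0$ for finite $t_0$, and $\partial_{\theta_i}\sigma=0$ for $t_0=\infty$. By uniqueness of extensions, they commute with the embedding. We claim that
\begin{equation}\label{eq:claim}
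\ord(ta_i)\ge0\qquad\text{for all }i .
\end{equation}

\emph{Case $t_0\in\{0,\infty\}$.} The operators $\delta_i$ do not lower the order, so \eqref{eq:claim} follows from \eqref{eq:ta}.

\emph{Case $t_0\notin\{0,\infty\}$.} Now $\ord t=0$, and each $\delta_i$ lowers the order by at most one. Hence $\ord a_i\ge-1$. If $\ord x_i<0$, then $a_i=t\partial_tx_i$ has order $\ord x_i-1<-1$, which is impossible. So $\ord x_i\ge0$ for all $i$. Under (A), $a_i$ is a polynomial in $x$, and \eqref{eq:claim} follows.

Under (B) we must also show that $\ord P_j=0$. We know that $\ord P_j\ge0$, and the chain rule gives
\[
-\sum_j\alpha_j\,\partial_tP_j/P_j=\sum_iy_i\,\partial_tx_i .
\]
The right-hand side has order greater than $-1$. The coefficient of $\sigma^{-1}$ on the left is $-\sum_j\alpha_j\ord P_j$. Since the weights are positive, every $\ord P_j$ vanishes. Thus all elements of $\mathcal R$ have nonnegative order, and \eqref{eq:claim} holds again.

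The claim holds for every $t_0$ and every embedding. The coefficients of the monic minimal polynomial of $ta_i$ over $\C(\theta)(t)$ are symmetric functions of its conjugates. They therefore have no pole in $\mathbb F\cup\{\infty\}$, so they do not depend on $t$. Apply $E$ to the minimal equation. Since the minimal polynomial is separable, we get $E(ta_i)=0$, that is, $Ea_i=-a_i$.
\end{proof}

\subsection{The shape of the barrier}\label{sec:shape}
We now combine Theorem~\ref{th:straight} with self-concordance.

\begin{theorem}\label{th:shape}
Under (A) or (B), there are affine coordinates $(w,z)$, an open convex cone $K$, a homogeneous quadratic map $Q$, and a logarithmically homogeneous self-concordant function $\phi$ on $K$ such that
\[
\Omega=\{w-Q(z)\in K\},\qquad f(w,z)=\phi\big(w-Q(z)\big).
\]
Moreover, $\Omega$ is unbounded, and $V$ is bounded on bounded subsets of $\Omega$.
\end{theorem}

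\begin{proof}
\emph{Step 1: half-lines.} Regard $s:=-a$ and $\pi:=x+a$ as functions of $y\in\Omega^*$. By \eqref{eq:two} and Theorem~\ref{th:straight}, $Es=-s$ and $E\pi=0$. Fix $y$. On the interval of those $\tau>0$ with $y/\tau\in\Omega^*$, we obtain
\begin{align}
x_\tau:=\nabla f^*(y/\tau)&=\pi+\tau s,\label{eq:line}\\
f^*(y/\tau)&=f^*(y)+(\tau^{-1}-1)\ip y\pi-\ip ys\log\tau .\label{eq:fstar}
\end{align}
The last expression is finite for every $\tau>0$. By (F2), the interval is $(0,\infty)$. For $y\ne0$ we have $s=-Vy\neq0$, so $\Omega$ contains a half-line.

Let $x'\in\Omega$. Multiply $\ip{y/\tau}{x'}\le f(x')+f^*(y/\tau)$ by $\tau$ and let $\tau\to0$. By \eqref{eq:fstar}, $\ip y{x'}\le\ip y{\pi(y)}$. With (F1), this gives
\[
\ip y{V(x')y}\le\ip y{\pi(y)-x'}^2 .
\]
Since $\Omega^*$ contains a basis, $V$ is bounded on bounded subsets of $\Omega$.

\emph{Step 2: complementary ranks.} Put $h_0(y):=-f(x(y))$ and $h_1:=f^*-h_0$. By \eqref{eq:two}, $\nabla h_0=s$ and $\nabla h_1=\pi$. The Hessians $V_0=\nabla^2h_0$ and $V_1=\nabla^2h_1$ are thus homogeneous in $y$ of degrees $-2$ and $-1$, and
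\begin{equation}\label{eq:pencil}
V(x_\tau)=\tau V_1+\tau^2V_0 .
\end{equation}

We claim that the polynomial $\tau\mapsto P_j(x_\tau)$ has no complex root other than $0$. Under (A), its logarithmic derivative is $-\tau^{-2}\ip y{(V\nabla\log P_j)(x_\tau)}$. By Lemma~\ref{le:alg}, this has no pole at $\tau\neq0$. Under (B), we use
\[
\sum_j\alpha_j\frac{d}{d\tau}\log P_j(x_\tau)=-\frac{\ip ys}{\tau}.
\]
A nonzero root would give the left-hand side a positive residue there. This proves the claim.

Consequently, the rational function $\det\nabla^2f(x_\tau)$ is finite for all complex $\tau\ne0$. Its reciprocal, the determinant of \eqref{eq:pencil}, has no nonzero root. Since $V_0+V_1\succ0$, a congruence turns $V_0$ into $\diag(\mu_i)$ and $V_1$ into $\diag(1-\mu_i)$. The determinant is then proportional to $\tau^n\prod_i(1-\mu_i+\tau\mu_i)$. Hence every $\mu_i$ is $0$ or $1$, and
\begin{equation}\label{eq:rank}
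V_0\succeq0,\qquad V_1\succeq0,\qquad \rank V_0+\rank V_1=n .
\end{equation}

\emph{Step 3: a fixed splitting.} Inequality \eqref{eq:sc} for $f^*$ at $y/\tau$ reads
\begin{equation}\label{eq:scaled}
\big|\tau^2D^3h_1[u,u,u]+\tau^3D^3h_0[u,u,u]\big|
\le2\big(\tau\ip u{V_1u}+\tau^2\ip u{V_0u}\big)^{3/2},
\end{equation}
with all derivatives taken at $y$. Dividing by $\tau^3$ and letting $\tau\to\infty$ shows that $h_0$ satisfies \eqref{eq:sc}. By (F3), $\mathcal N:=\ker V_0$ does not depend on $y$. For $u\in\mathcal N$, the terms of \eqref{eq:scaled} that involve $h_0$ vanish. Dividing by $\tau^2$ and letting $\tau\to\infty$ now gives
\begin{equation}\label{eq:cubic}
D^3h_1[u,u,u]=0\qquad(u\in\mathcal N).
\end{equation}

Choose dual linear coordinates $x=(w,z)$ and $y=(\eta,\xi)$ with $\mathcal N=\{\eta=0\}$, and work in a small box in $\Omega^*$. Euler's identity gives $s=-V_0y$, so $s=(s_w,0)$. It follows that $h_0$ and $s_w$ depend only on $\eta$. Also $\partial s_w/\partial\eta\succ0$, and $\pi=(\pi_w,z)$ with $\pi_w=w-s_w$.

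Since $\partial z/\partial\xi$ is a diagonal block of $V$, it is invertible. We may therefore use $(\eta,z)$ as local coordinates. By \eqref{eq:rank}, the differential of $\pi$ has rank $\dim z$. This forces $\partial\pi_w/\partial\eta=0$ in these coordinates, so $\pi_w=Q(z)$ for a smooth map $Q$.

By \eqref{eq:cubic}, $h_1$ is a polynomial of degree at most two in $\xi$, with coefficients smooth in $\eta$. For fixed $\eta$, the map $\xi\mapsto z=\partial_\xi h_1$ is thus affine and invertible, while $\pi_w=\partial_\eta h_1$ has degree at most two in $\xi$. Hence $\deg Q\le2$. We absorb the affine part of $Q$ into $w$, which makes $Q$ homogeneous.

\emph{Step 4: globalization.} Locally, $f=-h_0$ is a function of $\eta$, and hence of $s_w=w-Q(z)$. The function $\ip ys$ has gradient $s+V_0y=0$, so it is a constant $-\nu$. By \eqref{eq:line}, multiplying $s_w$ by $\tau$ changes $f$ by $-\nu\log\tau$.

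The affine maps
\[
T_{\tau,b}(w,z)=\big(\tau^2w+\tau Q'(b)z+Q(b),\ \tau z+b\big),\qquad\tau>0,
\]
form a connected group, and $T_{\tau,b}$ multiplies $w-Q(z)$ by $\tau^2$. For $(\tau,b)$ near $(1,0)$, we therefore have $f\circ T_{\tau,b}=f-2\nu\log\tau$ on an open set. By (F5), these maps preserve $\Omega$ and the identity holds on all of $\Omega$. They generate the group, so the same is true for every $(\tau,b)$. The theorem follows with $K=\{w:(w,0)\in\Omega\}$ and $\phi=f(\cdot,0)$.
\end{proof}

\subsection{The classification theorem}

\begin{theorem}\label{th:main}
For a logarithmic barrier $f$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The inverse Hessian of $f$ is a polynomial.
\item[(ii)] $f$ is inversion-free.
\item[(iii)] Up to an affine change of variables and an additive constant, $f$ is a Jordan barrier.
\end{itemize}
If $f$ is irredundant, they are also equivalent to:
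\begin{itemize}
\item[(iv)] $f$ has a superlinear explicit iteration.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{le:suff} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial.

Assume (i) and apply Theorem~\ref{th:shape}. Define a linear map $\Lambda$ by \eqref{eq:Q}. At $z=0$ the Hessian is block diagonal:
\[
\nabla^2f(w,0)=\diag\big(\nabla^2\phi(w),\ \Lambda(-\nabla\phi(w))\big).
\]
Both blocks have polynomial inverses. By logarithmic homogeneity, these inverses are homogeneous of degrees two and one, respectively.

Fix $e\in K$. By Lemma~\ref{le:casalis} and (F5), $K$ is the cone of a Euclidean Jordan algebra with unit $e$, and $\phi$ equals \eqref{eq:phi} plus an affine function. Logarithmic homogeneity forces this function to be constant, and self-concordance forces $\beta_i\ge1$.

We now use the inner product of this algebra in \eqref{eq:Q}, and change $z$ linearly so that $\Lambda(e)=I$. The map $\Lambda'(w):=\Lambda(w^{-1})^{-1}$ is linear. Expanding $\Lambda'(w)\Lambda(w^{-1})=I$ at $w=e+\epsilon u$ gives
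\[
\big(I+\epsilon\Lambda'(u)\big)\big(I-\epsilon\Lambda(u)+\epsilon^2\Lambda(u^2)\big)=I+O(\epsilon^3).
\]
Thus $\Lambda'=\Lambda$ and $\Lambda(u^2)=\Lambda(u)^2$. This proves (iii).

Under (ii), Newton's method $x_+=x-a(x)-V(x)c$ is explicit and converges quadratically, so (iv) holds.

Finally, let $f$ be irredundant and assume (iv). Then (B) holds. By Lemma~\ref{le:alg}, an entry of $V$ can be written in lowest terms as $N/\prod_jP_j^{k_j}$. By Theorem~\ref{th:shape}, it is bounded on bounded subsets of $\Omega$. If $k_j>0$, then $N$ and $P_j$ both vanish on a relatively open subset of $\partial\Omega$, which has dimension $n-1$. But the common zeros of coprime polynomials have dimension at most $n-2$. Hence all $k_j=0$, which is (i).
\end{proof}

\begin{remark}
Irredundancy is needed for (iv)$\Rightarrow$(i). On $3\times3$ positive definite matrices with $\Theta_{13}=0$, take $f=-\log\det\Theta-\log\Theta_{11}-\log\Theta_{33}$. Its Hessian determinant is $16\,\Theta_{11}\Theta_{33}/(\det\Theta)^4$. So Newton's method is explicit, although $V$ is not a polynomial.
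\end{remark}

\subsection{Arbitrary self-concordant functions on cones}
Many statistical losses are defined on a cone but contain quadratic or other terms besides logarithms. On such domains no assumption on the form of $f$ is needed.

\begin{theorem}\label{th:cone}
Let $f$ be any self-concordant function whose domain is an open convex cone, possibly all of $\R^n$. Then $f$ is inversion-free if and only if, in suitable affine coordinates,
\[
f(w,z)=\phi(w)+\tfrac12\|z\|^2+\text{an affine function},
\]
with $\phi$ as in \eqref{eq:phi}. Either group of variables may be absent.
\end{theorem}

The proof is in the supplementary material. It shows, for example, that adding a ridge term $\epsilon\|\Theta\|_F^2$ to the smooth part of \eqref{eq:gl} destroys the property.

\section{Application to graph selection}\label{sec:app}
Prior knowledge often confines the precision matrix to an affine subspace $\mathcal A$ of symmetric matrices. Examples are forbidden edges, tied entries and prescribed entries. Suppose that $\mathcal A$ has positive dimension and contains a positive definite matrix. The restriction $f_{\mathcal A}$ of $-\log\det$ to $\mathcal A$ is then a logarithmic barrier with positive weights. It is also the standard barrier of a general linear matrix inequality.

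\medskip\noindent\textbf{The inversion-free models:}
The classification takes the following concrete form.

\begin{theorem}\label{th:affine}
The function $f_{\mathcal A}$ is inversion-free if and only if a congruence $\Theta\mapsto M\Theta M^T$, with $M$ invertible, maps $\mathcal A$ onto
\begin{equation}\label{eq:model}
\left\{\begin{pmatrix}W&Z\\Z^T&I\end{pmatrix}:\ W\in\mathcal J,\ Z\in\mathcal B\right\},
\end{equation}
where the linear spaces $\mathcal J$ and $\mathcal B$ satisfy
\[
I\in\mathcal J,\quad W^2\in\mathcal J,\quad ZZ^T\in\mathcal J,\quad WZ\in\mathcal B
\qquad(W\in\mathcal J,\ Z\in\mathcal B).
\]
The second block row and column may be absent.
\end{theorem}

When they are absent, these are the models of Jensen \cite{Jensen}, which are linear in both the covariance and its inverse.

\begin{proof}
\emph{Sufficiency.} On \eqref{eq:model}, $f=-\log\det S$ with $S=W-ZZ^T$. Add a linear term $\tr(HW)+\tr(\Xi^TZ)$, where $H\in\mathcal J$ and $\Xi\in\mathcal B$, and put $B=\Xi+2HZ$. For the moment, let $W$ and $Z$ vary freely. With $\dot S=\dot W-\dot ZZ^T-Z\dot Z^T$, the first and second differentials are
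\[
\tr\big((H-S^{-1})\dot S\big)+\tr(B^T\dot Z),\qquad
\tr\big((S^{-1}\dot S)^2\big)+2\tr(\dot Z^TS^{-1}\dot Z).
\]
The Newton direction and its local norm $\lambda$ are therefore
\begin{equation}\label{eq:step}
\begin{aligned}
\Delta Z&=-\tfrac12SB,\\
\Delta W&=S-SHS+\Delta Z\,Z^T+Z\,\Delta Z^T,\\
\lambda^2&=\tr\big((I-SH)^2\big)+\tfrac12\tr(B^TSB).
\end{aligned}
\end{equation}
By polarization and $SHS=2S\circ(S\circ H)-S^2\circ H$, the closure conditions put this direction in $\mathcal J\times\mathcal B$. So it is also the Newton direction of the restricted function. It is a polynomial for every linear term, as required.

\emph{Necessity.} Take coordinates $(w,z)$ from Theorem~\ref{th:main}. Write $\Theta=A_0+W(w)+C(z)$ with $W$ and $C$ linear, and normalize by a congruence so that $\Theta(e,0)=I$. Then $\det(I+(\tau-1)W(e))=\tau^\nu$. We may thus assume $W(e)=\diag(I_\nu,0)$ and $A_0=\diag(0,I)$.

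We have $W(w)\succeq0$ on the cone $K$, and $e$ is an interior point. So every $W(w)$ is supported in the upper left block, with which we identify it. Next, $I+C_{22}(z)\succ0$ for all $z$, so $C_{22}=0$. Put $Z=C_{12}$. A Schur complement at $w=Q(z)+\tau e$ gives
\[
\det\big(\tau I+W(Q(z))+C_{11}(z)-Z(z)Z(z)^T\big)=\tau^\nu .
\]
A symmetric nilpotent matrix is zero. Separating degrees in $z$, we find $C_{11}=0$ and $Z(z)Z(z)^T=W(Q(z))$. Let $\mathcal J$ and $\mathcal B$ be the ranges of $W$ and $Z$.

For an idempotent $v$, the determinant $\det(I+\tau W(v))=e^{-\phi(e+\tau v)}$ is a power of $1+\tau$. Hence $W(v)$ is an orthogonal projection. Two orthogonal idempotents have an idempotent sum, so their projections are mutually orthogonal. The spectral theorem for Jordan algebras \cite[Chapter III]{FK} now gives $W(w)^2=W(w^2)$.

The Hessian at $(e,0)$ shows that $\ip uv=\tr(W(u)W(v))$. By \eqref{eq:Q},
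\[
z^T\Lambda(u)z=2\tr\big(Z(z)^TW(u)Z(z)\big).
\]
Thus $z\mapsto\sqrt2Z(z)$ is an isometry onto $\mathcal B$. Under it, $\Lambda(u)$ becomes left multiplication by $W(u)$ followed by the orthogonal projection $\Pi$ onto $\mathcal B$. The identity $\Lambda(u^2)=\Lambda(u)^2$ then says that $\|W(u)Z\|_F=\|\Pi(W(u)Z)\|_F$. Hence $W(u)Z\in\mathcal B$.
\end{proof}

\noindent\textbf{The graph learning algorithm:}
The formulas \eqref{eq:step} extend the algorithm of \cite{TKC} to every model in Theorem~\ref{th:affine}. One iteration is as follows.
\begin{enumerate}
\item Form $S=W-ZZ^T$.
\item Solve \eqref{eq:dual} by a proximal gradient method. The gradient of its smooth part is $-(W+\Delta W,\,Z+\Delta Z)$, computed from \eqref{eq:step} with $(H,\Xi)=c+u$.
\item Evaluate \eqref{eq:step} at the dual solution, and add $(1+\lambda)^{-1}(\Delta W,\Delta Z)$ to $(W,Z)$.
\end{enumerate}
Each evaluation of \eqref{eq:step} costs a fixed number of matrix products. The convergence theory of \cite{TKC} applies unchanged. This covers, for instance, problem \eqref{eq:gl} with a prescribed principal block of $\Theta$.

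\medskip\noindent\textbf{Models that are excluded:}
An explicit iteration for $f_{\mathcal A}$ may divide by $\det\Theta$. The next statements therefore hold even if $\Theta^{-1}$ is supplied at no cost.

\begin{corollary}
\emph{(a)} If the positive definite part of $\mathcal A$ is bounded, as when the diagonal or the trace is prescribed, then $f_{\mathcal A}$ has no superlinear explicit iteration.

\emph{(b)} Let $\mathcal A$ consist of the matrices whose off-diagonal entries are supported on a graph $G$. Then $f_{\mathcal A}$ has a superlinear explicit iteration if and only if $G$ is a disjoint union of cliques.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{th:shape}. In (b), a disjoint union of cliques is covered by Theorem~\ref{th:affine}. Any other graph has vertices $1,2,3$ such that $12$ and $23$ are edges and $13$ is not.

Let $\Theta\in\mathcal A$ be the permutation matrix that exchanges $1$ and $2$, and let $\Delta=e_2e_3^T+e_3e_2^T\in\mathcal A$. Then $\Theta^{-1}\Delta\Theta^{-1}=e_1e_3^T+e_3e_1^T$ is orthogonal to $\mathcal A$. So the Hessian, as a rational function, is singular at a point where no slack vanishes. By Lemma~\ref{le:alg}, no superlinear explicit iteration exists.
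\end{proof}

\section{Conclusions}
Among logarithmic barriers, the inversion-free mechanism of \cite{TKC} extends to the Jordan barriers and no further. For irredundant barriers outside this list, no explicit iteration converges superlinearly. To escape the obstruction, a method must leave this model. It can, for example, divide by quantities other than slacks, increase its work per step, or carry additional state, as Ulm's method does with an approximate inverse Hessian \cite{Ulm}.

We have not classified the self-concordant functions that are neither logarithmic nor defined on a cone. We conjecture that every inversion-free self-concordant function is, up to an affine term, the direct sum of a Jordan barrier and a convex quadratic.

\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}
\section{Proofs of the remaining statements}

\subsection{The proof of Lemma~\ref{le:suff}}
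\begin{proof}
For $u\in K$ we have $\Lambda(u)=\Lambda(u^{1/2})^2\succeq0$. By self-duality, $Q$ takes values in $\overline K$. So the domain of $f$ is convex, and $f\to+\infty$ at its boundary.

Put $s=w-Q(z)$. Along a direction $(\dot w,\dot z)$ we have $\dot s=\dot w-Q'(z)\dot z$ and $\ddot s=-2Q(\dot z)$. The second derivative of $f$ is $A+B$, where
\[
A=\ip{\dot s}{U(s)^{-1}\dot s},\qquad B=\ip{\nabla\phi(s)}{\ddot s}=\dot z^T\Lambda(s)^{-1}\dot z .
\]
This form is positive definite, and $\|\ddot s\|_s\le B$ by (F4). The third derivative of $f$ is $D^3\phi[\dot s,\dot s,\dot s]+3D^2\phi[\dot s,\ddot s]$. Its absolute value is at most
\[
2A^{3/2}+3A^{1/2}B\le2(A+B)^{3/2}.
\]
Thus $f$ is self-concordant.

A covector $(\eta,\xi)$ acts as $\ip\eta{\dot s}+b^T\dot z$, where $b=\xi+\Lambda(\eta)z$. Hence
\[
\big(\|(\eta,\xi)\|_x^*\big)^2=\ip\eta{U(s)\eta}+b^T\Lambda(s)b .
\]
This is a polynomial of degree at most four in $(w,z)$. The covector $\nabla f$ has $\eta=-s^{-1}$ and $b=0$, so $a=(-s,0)$.
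\end{proof}

\subsection{The proof of Lemma~\ref{le:casalis}}
\begin{proof}
Use $\nabla^2\phi(e)$ as inner product. Write $U(w)=\nabla^2\phi(w)^{-1}$, so that $U(e)=I$, and let $U(u,v)$ be its symmetric bilinear polarization. The third derivative of the local Legendre transform of $\phi$ is $2U(w,U(w)u)v$. Its symmetry gives the polynomial identity
\begin{equation}\label{eq:sym}
U\big(w,U(w)u\big)v=U\big(w,U(w)v\big)u .
\end{equation}
Define $L_u=U(e,u)$ and $u\circ v=L_uv$. The operators $L_u$ are self-adjoint, $L_e=I$, and \eqref{eq:sym} at $w=e$ says that $\circ$ is commutative.

Differentiating \eqref{eq:sym} at $w=e$ in a direction $h$ shows that $U(h,u)v+2(h\circ u)\circ v$ is symmetric in $u$ and $v$. Taking $v=e$ gives $U(h,u)e=h\circ u$. Therefore \eqref{eq:sym} with $v=e$ becomes
\begin{equation}\label{eq:LU}
L_wU(w)=U(w,w^2).
\end{equation}
Put $w=e+h$ and compare the terms of degree two in $h$:
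\[
U(h)+2L_h^2=L_{h^2}+2U(h).
\]
So $U(h)=2L_h^2-L_{h^2}$. The right-hand side of \eqref{eq:LU} is self-adjoint. Hence $L_w$ commutes with $U(w)$, and therefore with $L_{w^2}$. We have obtained a Euclidean Jordan algebra for which the function \eqref{eq:phi} has the same Hessian as $\phi$.
\end{proof}

\subsection{The proof of Theorem~\ref{th:cone}}
We first treat functions defined on the whole space. We use the theorem of J\"orgens, Calabi and Pogorelov \cite{Pogorelov}: a smooth convex function on $\R^m$ whose Hessian determinant is a positive constant is quadratic.

\begin{lemma}\label{le:entire}
Let $h$ be smooth on $\R^m$ with $\nabla^2h\succ0$. Suppose that $\nabla h$ is rational, with a denominator that has no real zero, and that $D:=1/\det\nabla^2h$ is a polynomial. Then $h$ is quadratic.
\end{lemma}

\begin{proof}
We may assume that $h(0)=0$ and $\nabla h(0)=0$.

\emph{Step 1: quadratic growth.} For a unit vector $u$, the function $r(t)=\ip{\nabla h(tu)}u$ is rational and strictly increasing, and $r(0)=0$. It has at most $d$ nonzero complex zeros and poles $\zeta_i$, counted with multiplicity, where $d$ does not depend on $u$.

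Remove the intervals $[|\zeta_i|/2,\,2|\zeta_i|]$ from $(0,\infty)$. On each of them, monotonicity shows that $r(t)/t$ drops by a factor of at most $4$. At most $d+1$ intervals remain. On each of these, factoring $r$ gives
\[
r(\pm t)=C(\pm t)^k\,\vartheta_\pm(t),\qquad 2^{-d}\le\vartheta_\pm(t)\le2^d,
\]
with a real constant $C$ and an integer $k$. Since $r(-t)<0<r(t)$, the integer $k$ is odd. If $k\ge1$, then $r(t)/t$ drops by a factor of at most $4^d$ on the interval. If $k\le-1$, monotonicity forces the ratio of the endpoints to be at most $4^d$, and the same bound holds.

Hence $r(t)\ge c_d\,t\,r(1)$ for $t\ge1$, where $c_d>0$ depends only on $d$. By compactness of the unit sphere, $h(z)\ge c\|z\|^2$ for some $c>0$ and all $\|z\|\ge2$.

\emph{Step 2: rescaling.} For $\kappa\ge1$, the set $S_\kappa=\{h\le\kappa\}$ has volume $O(\kappa^{m/2})$. Let $\mathbb B$ be the closed unit ball. John's theorem gives affine maps $T_\kappa$ with
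\[
T_\kappa(\mathbb B)\subseteq S_\kappa\subseteq T_\kappa(m\mathbb B),\qquad(\det T_\kappa)^2=O(\kappa^m).
\]
The nonnegative convex function $h_\kappa=\kappa^{-1}h\circ T_\kappa$ is at most $1$ on $\mathbb B$. It vanishes at a point of $m\mathbb B$ and is at least $1$ outside $m\mathbb B$.

Write $\nabla h_\kappa=N_\kappa/M_\kappa$ with polynomials of bounded degree, where the coefficient vector of $M_\kappa$ has norm one. The gradients are uniformly bounded on $\frac12\mathbb B$, so the $N_\kappa$ are bounded. Along a sequence $\kappa\to\infty$, we thus have $N_\kappa\to N$ and $M_\kappa\to M\ne0$. At every point with $M(z)\ne0$, the values $h_\kappa(z)\le h_\kappa(0)+\ip{\nabla h_\kappa(z)}z$ are bounded. By convexity, a further subsequence converges locally uniformly to a convex function $h_\infty$ on $\R^m$. Off $\{M=0\}$, its gradient is $N/M$ and all derivatives converge locally uniformly.

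On any fixed line, the derivatives of the $h_\kappa$ are rational functions of bounded degree that are locally uniformly bounded. The same compactness argument shows that the derivative of $h_\infty$ along the line agrees with a locally bounded rational function, except at finitely many points. So it has no jump. The convex function $h_\infty$ is therefore $C^1$, and $\nabla h_\infty$ is the continuous extension of $N/M$. In particular, $\nabla h_\infty$ is semialgebraic.

Since $h_\infty$ is coercive, the image of $\nabla h_\infty$ has interior points. The image of $\{M=0\}$ has dimension less than $m$. By Sard's theorem, $\det\nabla^2h_\infty>0$ on some closed ball disjoint from $\{M=0\}$. On that ball,
\[
D\circ T_\kappa=\frac{(\det T_\kappa)^2}{\kappa^m\det\nabla^2h_\kappa}=O(1).
\]
These polynomials have bounded degree, so they are also uniformly bounded on $m\mathbb B$. Thus $D$ is bounded on $\bigcup_\kappa S_\kappa=\R^m$, and it is constant. The theorem quoted above finishes the proof.
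\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
The function $\phi(w)+\frac12\|z\|^2$ has $V=\diag(U(w),I)$ and $a=(-w,z)$, so the condition is sufficient.

Conversely, let $f$ be inversion-free. Write $\Omega=K\times\R^m$, where $\overline K$ contains no line, and $x=(w,z)$. For every linear form $\ell$ that is positive on $K$, (F1) gives $\ell^TV_{ww}\ell\le\ell(w)^2$. Such forms contain a basis, so $\|V_{ww}(w,z)\|\le C\|w\|^2$ on $\Omega$. The polynomial $V_{ww}$ is therefore independent of $z$ and homogeneous of degree two in $w$. Call it $U(w)$.

Fix $w$. The gradient of $f(w,\cdot)$ is rational, with the positive denominator $\det V$. Its inverse Hessian $V_{zz}-V_{zw}U(w)^{-1}V_{wz}$ is a polynomial in $z$. By Lemma~\ref{le:entire},
\[
f(w,z)=\psi(w)+\tfrac12\big(z-l(w)\big)^TG(w)^{-1}\big(z-l(w)\big),\qquad G(w)\succ0 .
\]
For each $\xi$, the function
\[
\min_z\big\{f(w,z)-\xi^Tz\big\}=\psi(w)-\xi^Tl(w)-\tfrac12\xi^TG(w)\xi
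\]
has as its Hessian the Schur complement $V_{ww}^{-1}=U(w)^{-1}$. Hence $l$ and $G$ are affine, and $\nabla^2\psi=U^{-1}$. An affine change of variables makes $l=0$. By Lemma~\ref{le:casalis} and (F5), $\psi=f(\cdot,0)$ is a function \eqref{eq:phi} plus an affine term.

It remains to show that $G$ is constant. Write $G=G_0+G_1(w)$ with $G_1$ linear, so that $G_1\succeq0$ on $K$. Put $\xi=G^{-1}z$, and define a vector $\gamma$ by $\ip\gamma v=\frac12\xi^TG_1(v)\xi$ for all $v$. With $\dot r=\dot z-G_1(\dot w)\xi$, the first and second differentials of $f$ are
\[
\ip{\nabla\psi+\gamma}{\dot w}+\xi^T\dot r,\qquad
\ip{\dot w}{U^{-1}\dot w}+\dot r^TG^{-1}\dot r .
\]
Therefore $a_w=U(\nabla\psi+\gamma)$ and $a_z=z+G_1(a_w)\xi$. The part of $a_z$ that is cubic in $z$ equals $G_1(U\gamma)\xi$, and it must be a polynomial.

Evaluate this part at $(\tau w,z)$ and let $\tau\to\infty$. The vector $\xi$ stays bounded, since $G(\tau w)\succeq G(w)$. Moreover,
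\[
G_1(w)\xi=(z-G_0\xi)/\tau=O(\tau^{-1}).
\]
Since $w$ is an interior point of $K$, the kernel of $G_1(w)$ lies in the kernel of every $G_1(v)$. So $\xi$ is within $O(\tau^{-1})$ of this common kernel. It follows that
\[
\gamma=O(\tau^{-2}),\qquad U\gamma=O(1),\qquad G_1(U\gamma)\xi=O(\tau^{-1}).
\]
A polynomial in $\tau$ that tends to zero vanishes identically, so $G_1(U\gamma)\xi=0$ on $\Omega$. Multiplying by $\xi^T$ gives $\ip\gamma{U\gamma}=0$. Thus $\gamma=0$ for every $z$, which means that $G_1=0$. A linear change of $z$ now gives $G=I$.
\end{proof}

\end{document}
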